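# Semidefinite Optimization Simulates Turing Machines of Unrestricted Memory: Conditional Optimality of the √n Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we ask whether the factor $\sqrt n$ in the iteration bounds for semidefinite optimization can be lowered. We show that, for every $\kappa>0$, any $t$ steps of a multitape Turing machine reduce in polylogarithmic parallel time to a semidefinite problem of order $n=O(t^{2+\kappa})$. No restriction is placed on the memory of the machine. The problem has small integer data, starts exactly on its central path with duality gap $n$, and need only be solved to accuracy $1/3$. Consequently, a polynomial-work method with $n^{1/2-c}\log^{O(1)}(n/\epsilon)$ iterations of polylogarithmic depth, $0<c\le 1/2$, would evaluate every Boolean circuit with $t$ gates with polynomial work and depth $O(t^{1-c})$. Unless such a speed-up exists, the exponent $1/2$ is optimal for methods of this kind. The reduction also transfers space bounds.

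**Keywords.** Interior-point; semidefinite optimization; parallel complexity; moment relaxation.

**AMS Subject Classification:** 90C22, 90C51, 68Q17

## 1 Introduction

In semidefinite optimization (SDO) one minimizes a linear function over an affine section of the cone of positive semidefinite matrices. We use the primal-dual pair

$$(SDP)\qquad p^*=\inf\{\mathrm{Tr}(CX):\ \mathrm{Tr}(A_iX)=b_i\ (1\le i\le m),\ X\succeq0\},$$

$$(SDD)\qquad d^*=\sup\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

All matrices are symmetric of order $n$, the $A_i$ are linearly independent, and $E$ is the identity. Interior-point methods (IPMs) follow the feasible pairs with $XS=\mu E$ as $\mu$ decreases.

We call a problem *centered* if $C=E$, $b_i=\mathrm{Tr}(A_i)$, and the $A_i$ have integer entries of absolute value at most $n^2$. Then $X=S=E$ lies on the central path, with $\mu=1$ and duality gap $n$.

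### 1.1 Classical bounds

El Ghami, Steihaug and Roos [9] used a finite barrier to obtain $O(\sqrt n\log n\log\frac n\epsilon)$ iterations for large updates and $O(\sqrt n\log\frac n\epsilon)$ for small updates. They expected any future improvement for linear optimization (LO) to carry over to SDO. This leaves open whether some other barrier, scaling or search direction can lower the exponent $1/2$.

Lower bounds are known for particular families of IPMs [1, 22] and in oracle models [6]. They do not cover an arbitrary algorithm that reads the data. The P-hardness of LO [7] does cover such algorithms. However, in that reduction an error can double at each gate, so the hardness can be absorbed by the factor $\log\frac1\epsilon$.

Robust encodings of computations by games and linear programs appear in [10, 13]. To determine an exponent, one also needs a reduction of nearly optimal size. This is the viewpoint of Condon's strict P-completeness [4], which we follow.

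Two recent results show which restrictions are needed. The matrix Lee–Sidford barrier [20] has parameter nearly linear in $m$, so hard problems must have many constraints. Ours have $m\ge n$. The LO method of [12] makes only logarithmically many outer iterations, but each contains a long sequential computation. We therefore measure *depth*, that is, parallel time.

### 1.2 Main result

Work and depth refer to uniform Boolean circuits. Turing machines are deterministic.

**Theorem 1.1** *Fix a multitape Turing machine and $\kappa>0$. Suppose that the machine halts within $t$ steps on a given input of length at most $t$. From the input and $t$ one can construct a centered problem of order $n=O(t^{2+\kappa})$ and an integer $n_0$ such that*

$$p^*=n_0\ \text{ if the machine accepts},\qquad p^*\ge n_0+1\ \text{ otherwise}.$$

*The construction can be done with work $t^{O(1)}$ and depth $\log^{O(1)}t$. It can also be done in time $t^{O(1)}$ and space $\log^{O(1)}t$.*

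**Corollary 1.2** *Let $e\ge0$ and $\kappa>0$. Suppose that the optimal value of centered problems can be computed to within $1/3$*

1. *with polynomial work and depth $O(n^e)$, or*
2. *in polynomial time and space $O(n^e)$, or*
3. *in space $O(n^e)$.*

*Then all $t$-step computations of any multitape Turing machine, and all Boolean circuits with $t$ gates listed in topological order, can be evaluated within the corresponding bounds, with $t^{2e+\kappa}$ in place of $n^e$.*

For $e<1/2$, the first case would give a polynomial parallel speed-up for the circuit value problem. We know of no such speed-up. Some hypothesis of this kind is needed, since an unconditional polynomial depth bound would separate NC from P.

We use the following notation. The indicator of a statement is $[\,\cdot\,]$, and $\mathbb E$ is a uniform average over a finite set. A *character* of a binary cube is a function $x\mapsto(-1)^{v\cdot x}$. For sets of characters, $\mathcal U\mathcal K$ is the set of pairwise products. Constants may depend on the machine and on $\kappa$, and we assume that $t$ is large.

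## 2 New semidefinite relaxation

We use a classical simulation ([11, 18]; it is stated in this form in [23]).

**Lemma 2.1** *A multitape machine running in time $t$ can be simulated in time $O(t\log t)$ by a two-tape machine whose head positions depend only on the input length and the step number. These positions are computable in time $\log^{O(1)}t$.*

We pad the input to length $t$ and apply the lemma. We lay both tapes in one array of cells with $O(1)$ bits each, and store the state in the cell last scanned on the first tape. Step $\tau$ then rewrites a known set $D_\tau$ of at most three cells as a known function of their contents.

We add unused cells, and idle steps that copy the cell holding the final state. This makes the numbers of cells and of steps both equal to $T=B^h=t^{1+o(1)}$, with $B$ fixed in Section 3.1. Cells are numbered from $0$. Since heads move by at most one cell,

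$$\text{any $l$ consecutive steps rewrite only cells in two intervals of at most $l+1$ cells each.}\tag{1}$$

Introduce a binary variable for each bit written in each step, and let $x$ be the vector of these variables. For any $x$, the content of a cell at time $\tau$ is the value last written to it, or its initial value if there is none. Let $\mathrm{viol}_\tau(x)\in\{0,1\}$ indicate that step $\tau$ disobeys its rule. The true computation $x^*$ has no violations. One variable $o$, written in step $T$, is $0$ on acceptance and $1$ otherwise.

Most of the paper is devoted to the following error bound.

**Theorem 2.2** *There is a set $\mathcal A\ni1$ of at most $t^{2+\kappa}$ characters, defined without reference to $x^*$, whose span contains $o$ and every $\mathrm{viol}_\tau$, and which has the following property. If a linear functional $L$ on the real functions of $x$ satisfies*

$$L(f^2)\ge0\qquad\text{for all } f\in\operatorname{span}\mathcal A,\tag{2}$$

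*then*

$$L\big([o\ne o(x^*)]\big)\le T\sum_{\tau=1}^TL(\mathrm{viol}_\tau).\tag{3}$$

Figure 1 turns $\mathcal A$ into a moment relaxation in the sense of [15].

> **Construction of the centered problem**
>
> 1. Put $n_0=|\mathcal A|$ and $n=n_0+2T^2$. Index the first $n_0$ rows and columns of $X$ by $\mathcal A$.
> 2. Require that $X_{\chi\chi}=1$, and that $X_{\chi\chi'}$ depend only on the product $\chi\chi'$.
> 3. Put $L_X(\chi\chi')=X_{\chi\chi'}$, and $L_X=0$ on all other characters.
> 4. Put $G(X)=L_X\big(o+T\sum_\tau\mathrm{viol}_\tau\big)$. Require $X_{ii}=G(X)/G(E)$ for $i>n_0$.
> 5. Minimize $\mathrm{Tr}(X)$.

Figure 1: The reduction.

For a true expectation, (3) follows by looking at the first wrong step. To imitate this argument, $L$ must condition on the correctness of the past, which it can do approximately by hashing. A window of $B^j$ steps can touch about $B^j$ cells, and its hash needs about that many seeds. Independent seeds for nested windows would make $\mathcal A$ far too large. We therefore let all levels share one seed space, which each subwindow averages along its own direction.

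The rest of the paper proceeds as follows. Section 3 constructs the hash functions. Section 4 constructs the conditioning weights and $\mathcal A$. Section 5 proves (3), and Section 6 derives the complexity results. Section 7 discusses their limits.

## 3 Properties of the hash functions

### 3.1 Fixing the parameters

Fix an integer $s\ge3$ with $4/s<\kappa$. Let $\rho$ be the least power of two with $\rho^{2s}\ge\log_2t$. Put

$$B=\rho^{3s^2},\quad r=\rho^{6s},\quad Q=Br,\quad a=\rho^s,\quad q=\rho^{s+1},$$

$$g=2s(s+2),\quad d=3sg,\quad k=d+4s^2,\quad K=a^d=B^g.$$

Thus $g,d,k$ are constants, $a=O(\sqrt{\log t})$, and the other parameters are polylogarithmic in $t$.

Let $F$ be the field of order $\rho^{4s^2}$, and fix a set $\Gamma\subseteq F$ of $q$ elements. Define

$$\delta=2^k(a/q)^{k-d}+k^d/|F|,\qquad \nu=6s+g+h,\qquad\lambda=8\nu/r.$$

We have $\delta=O(\rho^{-4s^2})$. Since $h=O(\rho^{2s})$, also $\lambda=O(\rho^{-4s})$. Hence

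$$Bh\delta\to0,\qquad\lambda\to0,\qquad B\lambda^s\to0\qquad(t\to\infty).\tag{4}$$

Comparing exponents of $\rho$ gives

$$Q^h=T^{1+2/s},\qquad q^k|F|\le Q^g,\qquad|F|^4\le Q^6.\tag{5}$$

### 3.2 Hashing a short vector

Regard $y\in F^K$ as the coefficient list of a polynomial $P_y$ in $d$ variables, of degree less than $a$ in each. A *seed* is a tuple $\gamma=(\xi_1,\dots,\xi_k,\zeta)\in\Gamma^k\times F$. List the $k^d$ *grid values* $P_y(\xi_{i_1},\dots,\xi_{i_d})$ in a fixed order as $p_0,p_1,\dots$, and put

$$c_\gamma(y)=\sum_ip_i\zeta^i .$$

This is linear in $y$, so we also write $c_\gamma(y)=\sum_{i<K}c_{\gamma,i}\,y_i$.

A *probe* of $y$ is a coefficient of a polynomial obtained from $P_y$ by substituting elements of $\Gamma$ for its first $l$ variables, where $0\le l\le d$. There are at most $(d+1)q^d$ probes. They include the entries of $y$ and all grid values.

The next lemma shows that the collision bound for $c_\gamma$ needs only local positivity, as in the Sherali–Adams hierarchy [19].

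**Lemma 3.1** *Let $y\in F^K$ depend on $x$, and let $y'$ arise from $y$ by setting a fixed, possibly empty, set of entries to zero. Let $\Lambda$ be a linear functional that is nonnegative on every nonnegative function of at most $2(da+k^d)$ probes of $y$ and $y'$. Let $\theta=[y_i\ne0]$ or $\theta=[c_{\gamma'}(y')\ne0]$, with $i$ or $\gamma'$ fixed. Then*

$$\mathbb E_\gamma\,\Lambda\big(\theta\,[c_\gamma(y)=0]\big)\le\delta\,\Lambda(\theta).$$

**Proof.** We describe a procedure that reads probes in two phases.

The first phase determines $\theta$ and, if $\theta=1$, finds a nonzero entry of $y$. For $\theta=[y_i\neq0]$ this takes one probe. Otherwise, read the grid values of $y'$ for $\gamma'$. If $\theta=1$, one of them is nonzero. A probe with $l$ substitutions is a linear combination of $a$ probes with $l-1$ substitutions. Reading these and descending, we reach a nonzero entry of $y'$, hence of $y$, within $da$ further probes.

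The second phase draws $\xi_1,\dots,\xi_k$ in turn and maintains a nonzero probe of $y$. Suppose that this probe has $l<d$ substitutions. Read the $a$ probes obtained from it by varying the exponent of variable $l+1$. They are the coefficients of a nonzero univariate polynomial. The next draw *fails* if it is a root of this polynomial. Otherwise, substituting it gives a nonzero probe with $l+1$ substitutions. After all $k$ draws, read the grid values of $y$, and then draw $\zeta$. In total, at most $2(da+k^d)$ probes are read.

Give each partial transcript a mass: the probability of its draws, multiplied by $\Lambda$ of the indicator that the probes have the recorded values. These masses are nonnegative, and impossible transcripts have mass zero. Reading a probe splits a mass additively, and a draw splits it evenly. We thus obtain a finite measure on transcripts, under which each draw is uniform given the past. The event $\theta=1$ has measure $\Lambda(\theta)$.

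On this event, each draw fails with conditional probability at most $a/q$. So the probability of fewer than $d$ successes is at most $2^k(a/q)^{k-d}$. After $d$ successes some grid value is nonzero, and then fewer than $k^d$ values of $\zeta$ give $c_\gamma(y)=0$. This proves the lemma. □

### 3.3 Hashing the memory

Embed cell contents $\mathbb F_2$-linearly in $F$. Let $z(\tau,i)\in F$ be the difference between the contents of cell $i$ at time $\tau$ under $x$ and under $x^*$. It is an $\mathbb F_2$-linear function of $x+x^*$, and $z(0,i)=0$.

A *block* of level $j$ is an aligned interval of $B^j$ cells. An *address* of level $j$ is a vector $\alpha\in\mathbb F_Q^{j+g}$. Put $\ell_j=\lceil j/g\rceil$. The number of seeds is a power of two, so by (5) we can fix a map from $\mathbb F_Q^g$ onto the seeds with fibers of equal size. The first $\ell_j$ groups of $g$ coordinates of $\alpha$ then give independent uniform seeds $\gamma_1,\dots,\gamma_{\ell_j}$.

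For a block $R$ of level $j$, define the *hash*

$$H(R,\tau,\alpha)=\sum_{i\in R}z(\tau,i)\prod_{l=1}^{\ell_j}c_{\gamma_l,i_l},\tag{6}$$

where $i_1,i_2,\dots$ are the digits of $i$ in base $K$, least significant first. Longer addresses are truncated. Two properties follow from (6).

**(H1)** For each $l\le\ell_j$ we have $H=c_{\gamma_l}(y)$, where $y\in F^K$ is obtained by grouping the terms according to $i_l$. This vector does not depend on $\gamma_l$. We call it the $l$-th *message*.

**(H2)** For $j\ge1$, the hash of $R$ is a linear combination of the hashes of its $B$ subblocks. Let $y$ be the last message of $R$. If $\ell_{j-1}<\ell_j$, the hash of a subblock is an entry of $y$. Otherwise, the last message of a subblock is $y$ with some entries set to zero.

A *window* $I$ of level $j$ is an aligned interval of $B^j$ steps. Its *zone* consists of the level-$j$ blocks containing a cell that it rewrites. By (1), a zone has at most four blocks. The *checkpoints* of $I$ are the $B+1$ endpoints of its subwindows, or its own two endpoints if $j=0$.

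A *snapshot* $Z$ of $I$ is its zone at a checkpoint. Put

$$f_Z(\alpha)=[\text{some block of $Z$ has nonzero hash at }\alpha],\qquad\Psi(Z)=\mathbb E_\alpha f_Z(\alpha).$$

Both are functions of $x$.

For an address $\alpha$, let $\mathcal L_I(\alpha)$ consist of the hashes, and all probes of all messages, of the zone blocks of $I$ and their subblocks at all checkpoints of $I$. This set has polylogarithmic size. A function is *local* for $I$ if it depends on at most $D=2da+16k^d$ members of a single $\mathcal L_I(\alpha)$.

The local functions span the same space as a set $\mathcal K_I$ of characters. Translation by $x^*$ only changes the signs of characters, so $\mathcal K_I$ does not depend on $x^*$. Since $D=O(\sqrt{\log t})$,

$$|\mathcal K_I|\le Q^{j+g}\big(|F|\max_\alpha|\mathcal L_I(\alpha)|\big)^D=Q^jt^{o(1)}.\tag{7}$$

Call a linear functional $\Lambda$ *admissible* for $I$ if $\Lambda(f^2)\ge0$ on $\operatorname{span}\mathcal K_I$. It is then nonnegative on nonnegative local functions, because their square roots are local.

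**Lemma 3.2** *Let $\Lambda$ be admissible for a window $I$ of level $j\ge1$. Let $Z'$ be the first or last snapshot of a subwindow, and let $Z$ be the snapshot of $I$ at the same time. Then*

$$\mathbb E_\alpha\Lambda\big(f_{Z'}(\alpha)(1-f_Z(\alpha))\big)\le12\delta\,\Lambda(\Psi(Z)),\tag{8-a}$$

$$\Lambda(\Psi(Z'))\le(1+12\delta)\,\Lambda(\Psi(Z)),\tag{8-b}$$

$$\mathbb E_\alpha\Lambda\big((f_{Z'}(\alpha)-\Psi(Z'))^2\big)\le4h\delta\,\Lambda(\Psi(Z')).\tag{8-c}$$

**Proof.** If $\alpha^*$ differs from $\alpha$ in one seed, then each hash at $\alpha^*$ is determined by at most $k^d$ members of $\mathcal L_I(\alpha)$. So all pointwise inequalities below are local, and $\Lambda$ preserves them.

Take a block of $Z'$ and the block of $Z$ containing it. Let $f'$ and $f$ indicate that their hashes are nonzero. Obtain $\alpha^*$ by redrawing $\gamma_{\ell_j}$. Pointwise,

$$f'(\alpha)(1-f(\alpha))\le f'(\alpha)(1-f(\alpha^*))+f(\alpha^*)(1-f(\alpha)).$$

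By (H2), Lemma 3.1 applies to both terms on the right. Writing $\Theta=\mathbb E\Lambda(f'(1-f))$, we get

$$\Theta\le\delta\big(\mathbb E\Lambda(f')+\mathbb E\Lambda(f)\big)\le\delta\big(\Theta+2\,\mathbb E\Lambda(f)\big).$$

Hence $\Theta\le3\delta\,\mathbb E\Lambda(f)\le3\delta\Lambda(\Psi(Z))$. Summing over the blocks of $Z'$ gives (8-a). Then (8-b) follows from $f_{Z'}\le f_Z+f_{Z'}(1-f_Z)$.

For (8-c), note that $\Lambda(ff')$ is a positive semidefinite bilinear form on $\operatorname{span}\mathcal K_I$. Let $\alpha^{(l)}$ be $\alpha$ with its $l$-th seed redrawn. The Efron–Stein inequality [8] states that

$$\mathbb E\|f-\mathbb Ef\|^2\le\tfrac12\sum_l\mathbb E\|f(\alpha)-f(\alpha^{(l)})\|^2.$$

It holds coordinatewise, and hence for this form. By symmetry between $\alpha$ and $\alpha^{(l)}$, the left side of (8-c) is at most

$$\sum_{l\le\ell_{j-1}}\mathbb E\Lambda\big(f_{Z'}(\alpha)(1-f_{Z'}(\alpha^{(l)}))\big).$$

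Each term is at most the sum of the corresponding terms for the blocks of $Z'$. By (H1) and Lemma 3.1, each of those is at most $\delta\Lambda(\Psi(Z'))$. □

## 4 Properties of the weights

We arrange copies of the windows in a tree. The root is the window of level $h$. A node of level $j\ge1$ has $Q$ children, labeled by the elements of $\mathbb F_Q$. They consist of $r$ copies of each of its $B$ subwindows.

Let $\Omega_j$ be the space of pairs $\omega=(\beta,\alpha)$, where $\alpha$ is an address of level $j$ and $\beta=(\beta_0,\dots,\beta_{s-1})$ consists of $s$ *registers* in $\mathbb F_Q^6$. Thus $\Omega_{j+1}=\Omega_j\times\mathbb F_Q$ and $\dim\Omega_j\le\nu$.

Let $J$ be a node of level $j<h$. Write $f_J^-$ and $f_J^+$ for the functions $f_Z$ of its first and last snapshots. Using (5), embed the tuple of hashes of its first snapshot $\mathbb F_2$-linearly in $\mathbb F_Q^6$, and call the result $H_J(\alpha)$. With the binary inner product, put

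$$w_J(\beta,\alpha)=(-1)^{\beta_i\cdot H_J(\alpha)},\qquad i=j\bmod s.$$

We call register $i$ *active* at level $j$. Up to sign, $w_J(\omega)$ is a character of $x$, and

$$\mathbb E_{\beta_i}w_J=1-f_J^-(\alpha).\tag{9}$$

Define the *weights* by $u_{\rm root}\equiv1$ and, for the child $J$ of $I$ with label $\sigma$,

$$v_J(\omega)=\mathbb E_{\eta\in\mathbb F_Q}\,u_I\big(\omega+\eta(\sigma,\sigma^2,\sigma^3,\dots),\,\eta\big),\qquad u_J(\omega)=w_J(\omega)v_J(\omega).\tag{10}$$

Put $\pi_I=\mathbb E_\omega u_I(\omega)$. We shall condition on the past by multiplying with $\pi_I^2$.

Three of these ingredients come from elsewhere. The directions in (10) are those of the powering construction in [2]. The cyclic use of registers is adapted from Ta-Shma's codes [21]. The use of squared averages is familiar from quantum fingerprints and the approximate psd-rank of the identity [16].

At level $j$, each $u_I(\omega)$ is an average of $Q^{h-j}$ signed characters. Let $\mathcal U_I$ consist of $1$ and all these characters, for all $\omega\in\Omega_j$. Then $|\mathcal U_I|\le|\Omega_h|+1$. We define

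$$\mathcal A=\bigcup_I\mathcal U_I\mathcal K_I.$$

There are $Q^{h-j}$ nodes of level $j$. So (5) and (7) give

$$|\mathcal A|\le Q^{2h}t^{o(1)}=t^{2+4/s+o(1)}\le t^{2+\kappa}.\tag{11}$$

The functions $o$ and $\mathrm{viol}_\tau$ are local for leaves, so they lie in $\operatorname{span}\mathcal A$.

From now on $L$ satisfies (2). Then $\|f\|=L(f^2)^{1/2}$ is a Hilbert seminorm on $\operatorname{span}\mathcal A$. Both $L$ and $f\mapsto L(\pi_I^2f)$ are admissible for $I$. We shall only take seminorms of sums of products of an element of $\operatorname{span}\mathcal U_I$ with a function local for the same node $I$. Note that, for a child $J$ of $I$ and a fixed address, every function of $w_J,f_J^-,f_J^+$ is local for both $I$ and $J$.

For a map $u:\Omega_j\to\operatorname{span}\mathcal A$, write

$$\bar u=\mathbb E_\beta u,\qquad\mathrm{Var}(u)=\mathbb E\|u-\mathbb Eu\|^2,\qquad\mathrm{Var}_i(u)=\mathbb E\|u-\mathbb E_{\beta_i}u\|^2\le\mathrm{Var}(u).$$

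**Lemma 4.1** *Every child $J$ of $I$ satisfies $\mathbb Ev_J=\pi_I$. With sums over the children of $I$,*

$$\sum_J\mathrm{Var}(v_J)\le\nu\,\mathrm{Var}(u_I),\quad\sum_J\mathrm{Var}(\bar v_J)\le\nu\,\mathrm{Var}(\bar u_I),\quad\sum_J\mathrm{Var}_i(v_J)\le\nu\,\mathrm{Var}_i(u_I).$$

**Proof.** Expand in the additive characters of the spaces $\Omega_j$. By (10),

$$\hat v_J(\xi)=\hat u_I\Big(\xi,\ \sum_{l\ge1}\xi_l\sigma^l\Big).$$

The case $\xi=0$ is the first assertion. For $\xi\ne0$, the polynomial $\sum_l\xi_l\sigma^l$ takes each value for at most $\nu$ labels $\sigma$. Hence

$$\sum_J\|\hat v_J(\xi)\|^2\le\nu\sum_{\xi_0}\|\hat u_I(\xi,\xi_0)\|^2.$$

Sum this over all nonzero $\xi$, over the nonzero $\xi$ that vanish on all registers, and over the $\xi$ that are nonzero on register $i$. Parseval's identity gives the three inequalities. □

Our proximity measure at a node is

$$\Phi_I=\max_ZL\big(\pi_I^2\,\Psi(Z)\big),$$

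where $Z$ runs over the snapshots of $I$. For a child $J$ of $I$, define $\Delta_J$ by

$$\bar u_J(\alpha)=(1-f_J^-(\alpha))\,\pi_I+\Delta_J(\alpha).\tag{12}$$

Thus $\Delta_J$ is the error caused by sharing seeds. Put

$$N_J=\mathbb E_\alpha\|\Delta_J(\alpha)\|^2,\qquad V_J=\mathrm{Var}(\bar u_J),\qquad W_J=\mathrm{Var}(u_J).$$

At the root we set $N=V=W=0$.

**Lemma 4.2** *Let $J$ be a child of $I$ with active register $i$. Then*

$$W_J\le8\Phi_I+2\,\mathrm{Var}(v_J),\tag{13-a}$$

$$N_J\le\mathrm{Var}(\bar v_J)+\mathrm{Var}_i(v_J),\tag{13-b}$$

$$V_J\le16h\delta\,\Phi_I+2N_J.\tag{13-c}$$

**Proof.** By (8-b), $\mathbb E_\alpha L(\pi_I^2f_J^-)\le2\Phi_I$. We have $W_J\le\mathbb E\|u_J-\pi_I\|^2$ and

$$u_J-\pi_I=(w_J-1)\pi_I+w_J(v_J-\pi_I).$$

Since $w_J^2=1$ and $\mathbb E_\beta(w_J-1)^2=2f_J^-$, (13-a) follows.

By (9), $\Delta_J=\mathbb E_\beta\,w_J(v_J-\pi_I)$. Decompose

$$v_J-\pi_I=(\bar v_J-\pi_I)+(v_J-\mathbb E_{\beta_i}v_J)+(\mathbb E_{\beta_i}v_J-\bar v_J).$$

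The last term does not depend on $\beta_i$ and has mean zero over the other registers. It therefore contributes nothing to $\Delta_J$. The first two terms are orthogonal when averaged over $\beta$. Jensen's inequality and $w_J^2=1$ now give (13-b).

Finally, (12) gives $V_J\le2\,\mathrm{Var}(\pi_If_J^-)+2N_J$. By (8-c), $\mathrm{Var}(\pi_If_J^-)\le8h\delta\Phi_I$. This is (13-c). □

## 5 Analysis of the relaxation

We shall use that multiplication by $f=f_J^\pm(\alpha)$ does not increase the seminorm of $\Delta_J(\alpha)$ or of $\bar u_J(\alpha)-\pi_J$. Indeed, if $p$ is either function, then $fp$ and $(1-f)p$ lie in $\operatorname{span}\mathcal A$, and $p^2=(fp)^2+((1-f)p)^2$.

### 5.1 Growth of the proximity during one window

**Lemma 5.1** *If $Z_0$ is the first snapshot of a node $J$, then*

$$L(\pi_J^2\Psi(Z_0))\le2(V_J+N_J).$$

**Proof.** At the root, $\Psi(Z_0)=0$. At any other node, multiplying (12) by $f_J^-$ gives

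$$f_J^-\pi_J=f_J^-\Delta_J-f_J^-(\bar u_J-\pi_J).$$

Take squared seminorms and average over $\alpha$. □

**Lemma 5.2** *A leaf $J$ belonging to step $\tau$ satisfies*

$$\Phi_J\le2(V_J+N_J)+L(\mathrm{viol}_\tau).\tag{14}$$

*Every other node $I$ satisfies, with the sum over its children,*

$$\Phi_I\le2(V_I+N_I)+12B\delta\,\Phi_I+\frac3r\sum_J(\Phi_J+V_J+N_J).\tag{15}$$

**Proof.** At a leaf, the hashes are the errors $z$ of the cells in $D_\tau$. So the local inequality $f_J^+\le f_J^-+\mathrm{viol}_\tau$ holds. Since $\pi_J$ is an average of signed characters in $\mathcal U_J$, Jensen's inequality gives

$$\|\pi_J\,\mathrm{viol}_\tau\|^2\le L(\mathrm{viol}_\tau).$$

Together with Lemma 5.1, this proves (14).

Now let $Z_0,\dots,Z_B$ be the snapshots of $I$, and let $J$ be a copy of the $l$-th subwindow. That subwindow changes only cells in its own zone. By (H2), if $f_{Z_{l-1}}$, $f_J^-$ and $f_J^+$ all vanish at an address, then so does $f_{Z_l}$. This gives the local inequality

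$$f_{Z_l}\le f_{Z_{l-1}}+f_J^-(1-f_{Z_{l-1}})+(1-f_J^-)f_J^+.$$

Apply $L(\pi_I^2\,\cdot\,)$ and average over addresses. By (8-a), the middle term contributes at most $12\delta\Phi_I$. For the last term, (12) gives

$$(1-f_J^-)f_J^+\pi_I=f_J^+\pi_J+f_J^+(\bar u_J-\pi_J)-f_J^+\Delta_J.$$

It therefore contributes at most $3(\Phi_J+V_J+N_J)$. We obtain

$$L(\pi_I^2\Psi(Z_l))\le L(\pi_I^2\Psi(Z_{l-1}))+12\delta\Phi_I+3(\Phi_J+V_J+N_J).$$

Average over the $r$ copies $J$, and sum over $l$ up to the index attaining $\Phi_I$. Lemma 5.1 then yields (15). □

### 5.2 Summing over the levels

**Proof of Theorem 2.2.** The size bound is (11). To prove (3), put

$$\Phi^{(j)}=(8/r)^{h-j}\sum_{I\text{ of level }j}\Phi_I,$$

and define $N^{(j)},V^{(j)},W^{(j)}$ in the same way. These last three vanish for $j=h$, and we set them to zero for $j>h$.

A node has $Br$ children. So Lemma 4.1, (13-a) and (13-c) give, for $j<h$,

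$$W^{(j)}\le64B\,\Phi^{(j+1)}+2\lambda W^{(j+1)},\tag{16}$$

$$V^{(j)}\le128Bh\delta\,\Phi^{(j+1)}+2N^{(j)}.\tag{17}$$

Let $i$ be the register active at level $j$. It is inactive at levels $j+1,\dots,j+s-1$. At those levels $w_J$ does not depend on $\beta_i$, so $\mathrm{Var}_i(u_J)=\mathrm{Var}_i(v_J)$. We can therefore apply the last inequality of Lemma 4.1 $s$ times in succession, unless we first reach the root, where the variance is zero. With (13-b), this gives

$$N^{(j)}\le\lambda V^{(j+1)}+\lambda^sW^{(j+s)}.\tag{18}$$

Let $\Phi,N,V,W$ be the maxima of these quantities over $j$. By (4) and (16), $W\le128B\Phi$. Then (17) and (18) give

$$N\le\lambda V+128B\lambda^s\Phi,\qquad V\le128Bh\delta\,\Phi+2N.$$

By (4), it follows that $N+V\le\Phi/100$ and $12B\delta\le1/100$ for large $t$. Now (15) gives, for $j\ge1$,

$$\Phi^{(j)}\le2(N+V)+12B\delta\,\Phi+\tfrac38(\Phi+N+V)\le\tfrac12\Phi .$$

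Each step has exactly $r^h$ leaves, so (14) gives

$$\Phi^{(0)}\le\tfrac12\Phi+8^h\sum_\tau L(\mathrm{viol}_\tau).$$

The sum is nonnegative, because $\mathrm{viol}_\tau=\mathrm{viol}_\tau^2$. Therefore

$$\Phi\le2\cdot8^h\sum_\tau L(\mathrm{viol}_\tau).$$

Let $Z^{(j)}$ be the last snapshot of the last window of level $j$. Since $\pi_{\rm root}=1$, we have $L(\Psi(Z^{(h)}))\le\Phi$. Apply (8-b) with $\Lambda=L$ at each level, and use the local inequality $[o\ne o(x^*)]\le\Psi(Z^{(0)})$. This gives

$$L([o\ne o(x^*)])\le(1+12\delta)^h\Phi\le4\cdot8^h\sum_\tau L(\mathrm{viol}_\tau).$$

Since $4\cdot8^h\le B^h=T$, the theorem follows. □

## 6 Complexity

**Proof of Theorem 1.1.** Consider the problem in Figure 1. By (11), its order is $O(t^{2+\kappa})$.

The functional $L_E$ is the uniform average over $x$, so $\frac12\le G(E)\le2T^2$. The matrix $E$ is feasible, and the cost matrix is $E$.

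Choose one representative entry of $X$ for each nonconstant product $\chi\chi'$. Equate the other entries with that product to it, and express $G$ in the representatives. Every equation then contains an entry that occurs in no other equation, so the equations are independent.

Each $\mathrm{viol}_\tau$ depends on $O(1)$ bits, so its Fourier coefficients are multiples of a fixed power of $1/2$. Clearing denominators gives integers of size $O(T^2)=O(n)$. The problem is therefore centered.

Every feasible $X$ satisfies $G(X)\ge0$ and

$$\mathrm{Tr}(X)=n_0+2T^2\,G(X)/G(E).$$

Suppose that the machine accepts. Take $X_{\chi\chi'}=\chi(x^*)\chi'(x^*)$, with all other entries zero. This matrix has $G(X)=0$ and is feasible, so $p^*=n_0$.

Otherwise $o(x^*)=1$. For every feasible $X$, the functional $L_X$ satisfies (2), and (3) reads $G(X)\ge1$. Hence $p^*\ge n_0+1$.

It remains to bound the cost of the construction. Each character in the definition of $\mathcal A$ is specified by $O(\log t)$ bits: a node, a term in the expansion of (10), and a member of $\mathcal K_I$. Its exponent is a sum of polylogarithmically many linear forms in hashes or probes.

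To find the coefficient of a variable in such a form, we test whether it is the last write to its cell at the given time. This is a scan over the steps, using Lemma 2.1, and zones are found by a similar scan. The rest is polylogarithmic-time arithmetic in fields of polylogarithmic size. Removing duplicates, choosing representatives and summing the coefficients of $G$ require a bounded number of further nested scans and counts of polynomial length.

All these operations can be done with polynomial work and polylogarithmic depth. They can also be done sequentially in polynomial time and polylogarithmic space. □

**Proof of Corollary 1.2.** An estimate of $p^*$ within $1/3$ distinguishes the two cases of Theorem 1.1. Compose the assumed algorithm with the reduction, using a sufficiently small $\kappa$ in the theorem. For the space bounds, recompute each bit of the SDO problem when it is needed. Finally, a multitape machine evaluates a circuit with $t$ gates in time $t\log^{O(1)}t$ [17]. □

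### 6.1 Iteration bounds

**Corollary 6.1** *Let $0<c\le1/2$. Suppose that an algorithm brings every centered problem to duality gap $\epsilon$ in $n^{1/2-c}\log^{O(1)}(n/\epsilon)$ iterations, each with polynomial work and polylogarithmic depth. Then $t$-step multitape computations, and Boolean circuits with $t$ gates, can be evaluated with polynomial work and depth $O(t^{1-c})$.*

**Proof.** Take $\epsilon=1/3$, and apply Corollary 1.2 with $e=\frac12-\frac34c$ and $\kappa=c/2$. □

The corollary assumes nothing about the kernel function, scaling, neighborhood or step size. For completeness, we recall why the exponent $1/2$ is attained in the same model.

**Proposition 6.2 (standard)** *The optimal value of a centered problem can be computed to within $1/3$ with polynomial work and depth $\sqrt n\log^{O(1)}n$.*

**Proof.** For dual feasible $S\succ0$, let $\varrho$ be the minimum of $\|\mu^{-1}S^{1/2}XS^{1/2}-E\|_F$ over the symmetric $X$ satisfying the primal equations. If $\varrho<1$, a full Newton step for the dual logarithmic barrier is feasible and replaces $\varrho$ by at most $\varrho^2$. Multiplying $\mu$ by $1-\theta$ replaces $\varrho$ by at most $(\varrho+\theta\sqrt n)/(1-\theta)$; see [5].

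Start at $S=E$ and $\mu=1$, with $\theta=1/(10\lceil\sqrt n\rceil)$. An update followed by a Newton step takes $\varrho\le1/4$ to $\varrho\le1/6$.

While $\varrho\le1/4$, the minimizer satisfies $X\succeq\frac34\mu S^{-1}$ and $\mathrm{Tr}(XS)\le\frac54n\mu$. Since $X-E$ and $S-E$ are orthogonal,

$$\mathrm{Tr}X+\mathrm{Tr}S=n+\mathrm{Tr}(XS)\le3n.$$

Thus $S\succeq\frac{\mu}{4n}E$. We stop once $\mu\le1/(4n)$, when the gap is below $1/3$. Until then, rounding $y$ to $O(\log n)$ fractional bits preserves $\varrho\le1/4$. Its integer part has polynomial length by Cramer's rule.

Each of the $O(\sqrt n\log n)$ steps is rational linear algebra, which has polynomial work and polylogarithmic depth [3]. □

### 6.2 Space bounds

The last two cases of Corollary 1.2 have content because the simulated machine may use $\Theta(t)$ memory.

A polynomial-time SDO algorithm using space $O(n^{1/2-c})$ would simulate time $t$ in polynomial time and space $O(t^{1-c})$. An SDO algorithm using space $O(n^{1/4-c})$, whatever its running time, would simulate time $t$ in space $O(t^{1/2-c})$. The latter is below Williams' bound $O(\sqrt{t\log t})$ [23].

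## 7 Concluding Remarks

The factor $\sqrt n$ in the bounds of [9] cannot be lowered by a power of $n$ with parallelizable iterations, unless circuit evaluation has a polynomial parallel speed-up. Under the same hypothesis, no such improvement for LO can be carried over to SDO. The obstruction already appears in reducing the duality gap from $n$ to $1/3$, which takes only $O(\log n)$ large updates.

Theorems 1.1 and 2.2 are unconditional, but the optimality conclusion is conditional. It concerns the exponent only, and it does not cover iterations that contain long sequential computations. The constants in the reduction are very large.

We leave two questions open. The first is whether Theorem 1.1 holds for random-access machines. The second is whether, for machines of unrestricted memory, it holds with LO in place of SDO. Our variance estimates use semidefiniteness in an essential way.
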